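# Sampling Constrained Communication: Per Sample, Sleeping Is as Good as Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that sleeps most of the time pays only for the channel outputs it samples, and it may choose each sampling time from what it has already seen. We determine what this freedom is worth when transmission starts at a known time and performance is measured per sample. Asymptotically, it is worth a noiseless feedback link.

On every discrete memoryless channel, every long feedback code of bounded rate can be converted into a code without feedback whose receiver samples adaptively. The codewords grow by a constant factor, and the rate and error exponent per sample suffer an arbitrarily small loss. Hence, at any sampling rate that tends to zero, however slowly, the reliability function and the zero-error capacity per sample equal their values with feedback. The same holds for the fraction of adversarial errors that can be corrected among the samples.

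We also consider a constraint on the expected number of samples, for channels with positive transition probabilities. At a rate $R$ below the capacity $C$ and a small constant sampling rate $\rho$, the best exponent is Burnashev's feedback exponent minus $\Theta(\rho(1-R/C)^2)$.

## I. Introduction

A battery-powered receiver spends energy on each channel output that it observes. When the transmitter has time and energy to spare, the relevant unit of cost is the receiver's sample.

Tchamkerten, Chandar, and Caire [2] introduced a communication model in which the receiver samples adaptively. Chandar and Tchamkerten [1] then determined how little such a receiver must listen while it waits for a $B$-bit message. Any sampling rate $\omega(1/B)$ preserves capacity per unit cost and delay, and no rate $o(1/B)$ does.

The receivers of [1], [2] use adaptivity to find the codeword, and then they read all of it. This paper asks what adaptivity can do inside the codeword. At first sight it can do little. With a known start time it does not increase capacity [2], and the transmitter never learns what the receiver has seen.

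In principle, however, choosing a sample can replace sending feedback. Given a feedback code of length $\ell$, the transmitter can send one symbol for every possible output history. The receiver then wakes only for the symbols that match the actual history. The codewords are exponentially long, so this violates even the sub-exponential delay requirement of [1].

We show that linear length suffices. On every discrete memoryless channel, and at every vanishing sampling rate, a sleeping receiver attains per sample:

1. the fixed-length reliability function with feedback, at every positive rate;
2. the zero-error capacity with feedback.

It also attains the feedback tradeoff between rate and adversarial errors, with errors counted among the samples. All three statements follow from one simulation theorem, which treats the feedback code as a black box.

For a budget on the expected number of samples, and for channels with positive transition probabilities, we also find the speed of convergence. The gap to Burnashev's exponent is proportional to the sampling rate, up to constant factors.

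These gains are per sample. The transmitter pays for them with longer codewords, and nothing is gained per channel use.

### Related works

Sampling constraints have been studied for asynchronous capacity and delay [1], [2], and for second-order rates [3]. A receiver that merely stops listening early can imitate decision feedback in the sense of Forney [4]. Our receivers also choose which symbols to read.

The feedback benchmarks are due to Shannon [5] for zero-error capacity, to Berlekamp [6] and Zigangirov [7], [8] for block codes, and to Burnashev [9] for variable-length codes. Nakiboğlu [10], completing a sketch of Augustin, proved the sphere packing bound with feedback. The recent preprint [11] studies the fixed-length feedback reliability of general channels. Like our proof, it compares scores over time segments using exponentially weighted input distributions. We use none of its results, and we need no formula for the feedback exponent.

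The closest results concern limited feedback. Draper *et al.* [12] use hashing to reduce the feedback needed for high reliability. Gupta, Guruswami, and Zhang [13] correct nearly a fraction $1/3$ of bit errors, at some positive rate, with logarithmically many feedback bits. Listing all their feedback strings gives a sampled code of polynomial length. We obtain linear length, the optimal rate, and all channels. Search with a restricted set of questions is studied, with a different objective, in [14].

Our proofs borrow several ideas:

- Splitting messages according to their current weights goes back to Horstein [15].
- Tracking a reference process with a quadratic potential is the method of Blackwell [16] and of Krasovskii and Subbotin [17].
- Hashed prefix tests are standard in interactive coding [18].
- The average-budget result adapts the scheme of Yamamoto and Itoh [19] and the two-phase converse of [9], [20].

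### Paper organization

Section II gives the model and the main results, Theorems 2 and 3. Section III states the simulation theorem, Theorem 4. Section IV proves Theorem 4 and then the main results.

## II. Main result: adaptive sampling replaces feedback

The channel has finite alphabets $\mathcal X,\mathcal Y$, transition matrix $Q(y|x)$, and capacity $C$. Transmission starts at a known time. The message is uniform, error probabilities are averaged over messages, and logarithms are natural.

**Definition 1 (Sampled code).** A sampled code has $M$ codewords $c^n(m)\in\mathcal X^n$ and no feedback. The receiver observes the outputs at times $S_1<S_2<\dots<S_\tau\le n$ and then declares a message. Each sampling time, and the decision to stop, is a function of the earlier samples. The code has *fixed budget* $\ell$ if $\tau\le\ell$ always, and *average budget* $\ell$ if $\mathbb E\tau\le\ell$. Its *sampling rate* is $\ell/n$.

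**Definition 2 (Feedback code).** A feedback encoder of length $\ell$ sends $f_t(m,y^{t-1})$ at times $t=1,\dots,\ell$. A feedback code is such an encoder together with a decoder on $\mathcal Y^\ell$.

**Definition 3 (Reliability per sample).** Fix $R>0$ and numbers $\rho_\ell\in(0,1]$. An exponent $E$ is achievable if, for all large $\ell$, there is a sampled code with budget $\ell$ such that
$$n\le \ell/\rho_\ell,\qquad \ln M\ge (R-o(1))\ell,\qquad \mathbb P(\text{error})\le e^{-(E-o(1))\ell}.$$
The supremum of achievable exponents is $E(R,\{\rho_\ell\})$ for a fixed budget and $\bar E(R,\{\rho_\ell\})$ for an average budget. For a constant sequence we write $\bar E(R,\rho)$. The same definition with feedback codes of length $\ell$ gives $E_F(R)$.

A transmitter with feedback can compute $S_j$ and send only the symbol $c_{S_j}(m)$. So every sampled code yields a feedback code with the same performance, and feedback is an upper bound on adaptive sampling. At the other extreme, a fixed budget with non-adaptive sampling gives an ordinary block code of length $\ell$.

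For an average budget the feedback benchmark is explicit. Let
$$C_1=\max_{x,x'}D\big(Q(\cdot|x)\,\|\,Q(\cdot|x')\big).$$

**Theorem 1 (Burnashev [9]).** *If all transition probabilities are positive and $0<R<C$, the best exponent of variable-length feedback codes, per expected channel use, is $E_B(R)=C_1(1-R/C)$.*

Our main result is that the feedback upper bound can be approached with codewords of linear length.

**Theorem 2 (Fixed budget).** *Fix any discrete memoryless channel, $r>0$, and $\eta\in(0,1)$. There are constants $L$ and $\ell_0$ with the following property. Suppose a feedback code has length $\ell\ge\ell_0$, $M\le e^{r\ell}$ messages, and error probability $\varepsilon\ge0$. Then there is a sampled code with*

- *codeword length at most $L\ell$,*
- *fixed budget $(1+\eta)\ell$,*
- *at least $Me^{-\eta\ell}$ messages,*
- *error probability at most $\varepsilon e^{\eta\ell}$.*

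For adversarial errors, take $\mathcal X=\mathcal Y$. A code *corrects $e$ errors* if it decodes correctly whenever at most $e$ of the observed symbols are altered. A pair $(R,p)$ is achievable if codes with fixed budget $\ell$, length at most $\ell/\rho_\ell$, and $\ln M\ge(R-o(1))\ell$ correct $(p-o(1))\ell$ errors.

**Corollary 1.** *Let $\rho_\ell\to0$, and use a fixed budget.*

1. *On every discrete memoryless channel, $E(R,\{\rho_\ell\})=E_F(R)$ for all $R>0$.*
2. *On every discrete memoryless channel, the zero-error capacity per sample equals the zero-error capacity with feedback.*
3. *Over every finite alphabet, the achievable pairs $(R,p)$ with $R>0$ are those achievable with feedback.*

Adaptivity is essential in each case.

- On the binary symmetric channel, $E_F$ exceeds the ordinary reliability function at low rates [6], [7].
- On the pentagon channel, the zero-error capacity per sample rises from $\frac12\ln5$ [21] to $\ln\frac52$ [5].
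- For binary codes, the fraction of errors correctable at positive rate rises from Plotkin's $1/4$ to $1/3$. The whole Berlekamp–Zigangirov rate curve [6], [8] is attained.

The next theorem gives the price of a constant sampling rate under an average budget. Let $x_+,x_-$ attain the maximum in $C_1$, in this order, and put
$$\chi=\sum_y \frac{Q(y|x_+)^2}{Q(y|x_-)}-1 .$$

**Theorem 3 (Average budget).** *Suppose all transition probabilities are positive and $C>0$. There is $\rho_0>0$, depending only on the channel, such that for all $0<R<C$ and $0<\rho\le\rho_0$,*
$$\frac{C_1}{2|\mathcal X|}\,\rho\Big(1-\frac RC\Big)^2\;\le\;E_B(R)-\bar E(R,\rho)\;\le\;2\chi\,\rho\Big(1-\frac RC\Big)^2 .$$
*The left inequality holds for all $\rho\le1$.*

For these channels, Burnashev's exponent is therefore attained without feedback at every vanishing sampling rate, and at no constant one.

The construction behind Theorem 2 does not reproduce the inputs of the feedback code. It reproduces, up to a small slack, an upper bound on the ranked list of message likelihoods. The receiver runs the feedback code privately on its samples. It steers each large group of its own messages so that the group follows a group of messages of the feedback code. Only a bounded number of messages need individual steering, so a bounded number of slots per sample is enough.

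## III. Simulating a feedback encoder with a bounded menu

This section isolates the combinatorial statement behind Theorem 2. It involves no channel law.

### A. Model

A *score* is a function
$$q:\mathcal X\times\mathcal Y\to[-1,0]\cup\{-\infty\}.$$
Pairs with score $-\infty$ are *forbidden*. For a feedback encoder $f$, a message $v$, and an output sequence $y$, put
$$A_f(v,y)=\sum_t q\big(f_t(v,y^{t-1}),y_t\big).$$
Examples are a scaled log-likelihood and minus the number of errors.

**Definition 4 (Menu encoder).** A feedback encoder $g$ is an *$L$-menu encoder* if
$$g_t(m,y^{t-1})=c_t\big(m,\,j_t(y^{t-1})\big)$$
for some functions $c_t$ and some functions $j_t$ with values in $\{1,\dots,L\}$.

Such an encoder needs no feedback link. In its $t$-th frame the transmitter sends $c_t(m,1),\dots,c_t(m,L)$, and the receiver samples slot $j_t(y^{t-1})$.

### B. Results

**Theorem 4 (Simulation).** *Fix $\mathcal X,\mathcal Y$, $r>0$, and $\eta\in(0,1)$. There are constants $L$ and $\ell_0$ such that the following holds for every score, every $\ell\ge\ell_0$, and every positive integer $M\le e^{r\ell}$.*

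*Let $f$ be a feedback encoder of length $\ell$ on a message set $\mathcal V$ with $|\mathcal V|\ge Me^{\eta\ell}$. Then there is an $L$-menu encoder $g$ with $M$ messages and length $\ell'=\ell+\lfloor\eta\ell\rfloor$ that has the following property. For every $y\in\mathcal Y^{\ell'}$ there are a subsequence $\tilde y$ of length $\ell$ and an injection*
$$\phi_y:\{m:A_g(m,y)>-\infty\}\to\mathcal V$$
*such that*
$$A_g(m,y)\le A_f(\phi_y(m),\tilde y)+\eta\ell .$$

Injectivity is the important part. It ensures that if two messages of $g$ are both plausible, then so are two distinct messages of $f$.

## IV. Proofs

### Conventions

Throughout, $\ell$ is sufficiently large. Unspecified choices are made by fixed deterministic rules. The elements of $\mathcal V$ are called *reference messages*, and $x_0$ is a fixed input symbol. In a tree, $|u|$ is the depth of node $u$, and every node counts as its own ancestor.

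### A. Proof of Theorem 4: an ideal encoder

We first build a feedback encoder with a simple tree structure. Section IV-B turns it into a menu encoder.

**Constants.** The following are chosen in order. They depend only on $|\mathcal X|,|\mathcal Y|,r,\eta$.

1. Put $\Lambda=32(r+1)/\eta^2$.
2. For $\delta\in(0,\frac12)$, put $N=\lceil|\mathcal X|^2/\delta\rceil$ and $\xi=\delta e^{-\Lambda}/N$. Fix $\delta$ so small that $4\delta+2\delta\ln(1/\xi)\le\eta/8$.
3. Put $K=\lceil 8\ln(1/\xi)/\eta\rceil$. Note that $\ln(1/\xi)\ge\Lambda\ge1$.
4. Put $\theta=2\xi^2\delta^2/\big(K(1+2\ln|\mathcal Y|)\big)$.
5. Put $J_0=\lceil 2+rK/\delta\rceil$, $k=\lceil J_0/(\theta\delta)\rceil^K$, and $\gamma=\min\{\delta/K,\ \eta/(2Kk)\}$.

Also put $w=\lceil\ell/K\rceil$, $b=\lceil e^{\delta w}\rceil$, and
$$\kappa=\ln b+\big(3+2\ln(1/\xi)\big)\delta w+\frac{\Lambda w^2}{2\ell}+\Lambda+\ln(w+1).$$
Then
$$K\kappa\le(\eta/8+\eta/16)\ell+O(\ln\ell)\le\eta\ell/4.\tag{1}$$

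Let $\mathcal P$ be the set of distributions on $\mathcal X$ whose entries are multiples of $1/N$. For $P\in\mathcal P$, let $F(P,\cdot):\{1,\dots,N\}\to\mathcal X$ take each value $x$ exactly $NP(x)$ times.

Every distribution $P'$ has a *rounding* $P\in\mathcal P$ with $P\le(1+\delta)P'$ entrywise. To obtain it, round down all entries but a largest one, which absorbs the remainder.

**The message tree.** Let $J$ be the least positive integer with $b^J\ge M$. The messages are the leaves of the $b$-ary tree of depth $J$. Surplus leaves will be dropped at the end. Since $b^{J-1}\le M\le e^{r\ell}$, we have
$$J+1\le J_0,\qquad |\mathcal V|\ge b^Je^{\eta\ell/2}.\tag{2}$$
Write $m|_i$ for the ancestor of $m$ at depth $i$, and set $m|_{J+1}=m$. For each step $t$ and node $u$, draw $U_t(u)$ uniformly from $\{1,\dots,N\}$, all independently.

**Bookkeeping.** Each output is either *accepted* or *discarded*. The accepted outputs form $\tilde y$, and $f$ is run on them. They are divided into $K$ phases of $\lfloor\ell/K\rfloor$ or $\lceil\ell/K\rceil$ accepted steps, $\ell$ in total. After the last phase all inputs are $x_0$.

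Let $a'(v)$ be the current score of the reference message $v$. Let $a(m)$ be the sum of the finite scores that message $m$ has collected at accepted steps. A message receives a *strike* at each step, accepted or not, at which its input and the output form a forbidden pair. It is *alive* while it has at most $\gamma\ell$ strikes.

Some nodes are *marks*. The root is a mark, and marks are added only between phases. The *owner* of a node is its deepest marked ancestor. A mark is *active* if it owns an alive message. We will see that there are never more than $k$ marks.

After $i$ phases, we maintain the following.

- **(I1)** Each active internal mark $z$ has a number $d(z)\ge0$ and a set $V(z)\subseteq\mathcal V$. For every alive message $m$ owned by $z$ and every $v\in V(z)$, we have $a(m)\le a'(v)+d(z)$.
- **(I2)** For each such mark,
$$\ln\frac{|V(z)|}{|\mathcal V|}\ge-|z|\ln b+\frac{\Lambda}{2\ell}d(z)^2-i\kappa .$$
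- **(I3)** Each active leaf mark $m$ has a *partner* $v\in\mathcal V$ with $a(m)\le a'(v)+\eta\ell/2$. Partners are distinct.

Initially the root is the only mark, with $V=\mathcal V$ and $d=0$.

The left side of (I2) is at most zero, and $|z|\ln b\le r\ell$ for internal $z$. With (1) and (2), this gives
$$d(z)\le\eta\ell/4,\qquad |V(z)|\ge b^{J-|z|}e^{\eta\ell/4}.\tag{3}$$

**One step.** At step $t$, each mark $z$ selects a distribution $P_z\in\mathcal P$. Every message that it owns gets an input in the support of $P_z$.

An inactive mark uses the point mass at $x_0$. An active leaf mark uses the point mass at the next input of its partner.

An active internal mark $z$ uses the parameter
$$s=\Lambda d(z)/\ell\in[0,\Lambda]$$
throughout the phase. It keeps a weight for each $v\in V(z)$ and for each leaf below $z$, including the leaves it does not own. All weights equal $1$ at the start of the phase.

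Let $P'$ be the weighted distribution of the next inputs of the reference messages in $V(z)$, and let $P_z$ be its rounding. A node in the subtree of $z$ is *heavy* if its leaves carry more than a fraction $\theta$ of the total leaf weight. To a leaf $m$ whose deepest heavy ancestor is $u$, the mark proposes the input
$$F\big(P_z,\,U_t(m|_{|u|+1})\big).\tag{4}$$
The messages owned by $z$ use this proposal.

The output $y_t$ is discarded if, for some active mark $z$, the pair $(x,y_t)$ is forbidden for every $x$ in the support of $P_z$. Otherwise it is accepted.

When $z$ causes a discard, all its messages receive a strike. So it causes at most $\gamma\ell+1$ discards in a phase. The total number of discards is at most $Kk(\gamma\ell+1)\le\lfloor\eta\ell\rfloor$, and all phases end within $\ell'$ steps.

Weights change only at accepted steps. Put $G(x,y)=e^{sq(x,y)}$ for allowed pairs and $G(x,y)=0$ for forbidden pairs, and let $\bar G=\max\{G,\xi\}$. The mark $z$ multiplies

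- the weight of a reference message with input $x$ by $G(x,y_t)$;
- the weight of a non-heavy leaf with proposal $x$ by $\bar G(x,y_t)$;
- the weight of a heavy leaf by $\xi$.

Let $\Gamma'_t$ and $\Gamma_t$ be the factors by which the total reference weight and the total leaf weight change. Because the output was accepted,
$$\mu_t:=\sum_xP_z(x)G(x,y_t)\ge e^{-\Lambda}/N=\xi/\delta.$$
Consequently
$$\sum_xP_z(x)\bar G(x,y_t)\le\mu_t+\xi\le(1+\delta)^2\,\Gamma'_t.\tag{5}$$
In particular, the total reference weight never vanishes.

**Lemma 1.** *The variables $U_t(u)$ can be fixed so that the following holds for every $y\in\mathcal Y^{\ell'}$, every phase, and every internal mark that stays active during that phase:*
$$\sum_t\ln\Gamma_t\le\sum_t\ln\Gamma'_t+3\delta w.\tag{6}$$
*The sums run over the accepted steps of the phase.*

*Proof.* For this proof, halt the construction at the first failure of (6). The update described below is then always well defined.

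Fix $y$ and condition on $U_1,\dots,U_{t-1}$. This determines the weights and whether step $t$ is accepted. Group the non-heavy leaves by their shallowest non-heavy ancestor $u$ below $z$. Then
$$\Gamma_t=\xi\nu_0+\sum_u\nu_u\,\bar G\big(F(P_z,U_t(u)),y_t\big).$$
Here $\nu_0$ is the weight fraction of the heavy leaves, and $\nu_u\le\theta$ is that of group $u$.

By (5), the conditional mean $\bar\Gamma_t$ lies between $\xi$ and $(1+\delta)^2\Gamma'_t$. With $\zeta_t=\Gamma_t/\bar\Gamma_t-1$, we get
$$\ln\Gamma_t\le\ln\Gamma_t'+2\delta+\zeta_t.$$
The groups are independent and $\sum_u\nu_u^2\le\theta$. So Hoeffding's lemma bounds the conditional expectation of $e^{\alpha\zeta_t}$ by $e^{\alpha^2\theta/(8\xi^2)}$.

A phase has at most $w$ accepted steps. The Chernoff bound for martingales gives
$$\mathbb P\Big(\sum_t\zeta_t>\delta w\Big)\le e^{-2\xi^2\delta^2w/\theta}\le e^{-\ell}|\mathcal Y|^{-2\ell}.$$
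A union bound over $y$, the phases, and the at most $k$ marks of each phase gives failure probability at most $Kke^{-\ell}<1$. ∎

**New marks.** At the end of a phase, consider an internal mark $z$ that is still active. A node is *persistent* for $z$ if it was heavy at more than $\delta w$ accepted steps of the phase. We mark every persistent node that $z$ owns.

At each step there are at most $1/\theta$ heavy nodes per level. So $z$ has at most $J_0/(\theta\delta)$ persistent nodes, including itself. This justifies the bound $k$ on the number of marks.

The new owner of a message formerly owned by $z$ is its deepest persistent ancestor. We must restore the invariants for these owners, among them $z$ itself. Write $V,d$ for the old values of $V(z),d(z)$.

The product $\prod_t\Gamma'_t$ is the average final weight on $V$. Group the reference messages that still have finite score by the floor of their score increment in the phase. There are at most $w+1$ groups. Hence some group $V'$, with floor $\Delta'\in[-w,0]$, satisfies
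$$\frac{|V'|}{|V|}\,e^{s(\Delta'+1)}\ge\frac{\prod_t\Gamma'_t}{w+1}.$$
By (6),
$$\ln\frac{|V'|}{|V|}\ge\sum_t\ln\Gamma_t-s\Delta'-3\delta w-\Lambda-\ln(w+1).\tag{7}$$

*Internal owners.* Let $u$ be one of the new owners, active and internal. Among its alive messages, let $m$ have the largest increment $\Delta\in[-w,0]$ of $a(m)$ in the phase.

The node $u^+=m|_{|u|+1}$ is not persistent. At each accepted step at which $u^+$ is not heavy, all leaves below it receive the same proposal and the same multiplier as $m$. This multiplier is $e^{sq}$, evaluated at the input of $m$, unless $m$ receives a strike.

There are at most $\delta w$ accepted steps at which $u^+$ is heavy, and $m$ has at most $\gamma\ell\le\delta w$ strikes. Every multiplier is at least $\xi$, and $q\le0$. So every leaf below $u^+$ ends with weight at least $\xi^{2\delta w}e^{s\Delta}$. Since $\prod_t\Gamma_t$ is the average final leaf weight,
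$$\prod_t\Gamma_t\ge b^{-(|u|+1-|z|)}\,\xi^{2\delta w}e^{s\Delta}.$$
Substituting in (7) gives
$$\ln\frac{|V'|}{|V|}\ge-(|u|-|z|)\ln b+s(\Delta-\Delta')+\frac{\Lambda w^2}{2\ell}-\kappa.\tag{8}$$

Set $V(u)=V'$ and $d(u)=\max\{0,d+\Delta-\Delta'\}$. Then (I1) holds. Since $s=\Lambda d/\ell$ and $|\Delta-\Delta'|\le w$,
$$\frac{\Lambda}{2\ell}d(u)^2\le\frac{\Lambda}{2\ell}d^2+s(\Delta-\Delta')+\frac{\Lambda w^2}{2\ell}.\tag{9}$$
Adding (8) to the old (I2) and using (9) gives (I2) for $u$, with $i+1$ in place of $i$.

*Leaf owners.* In (7), use $\Gamma_t\ge\xi$ and $\Delta'\le0$. With (I2), (1), and (2), this gives
$$\ln|V'|\ge\eta\ell/2-K\kappa-w\ln(1/\xi)\ge\eta\ell/8-O(1).$$
Thus $|V'|>k$, and each new active leaf mark $m$ can take an unused partner $v\in V'$. By the old (I1) and (3),
$$a(m)\le a'(v)+d+w\le a'(v)+\eta\ell/2.$$
While $m$ stays active, it has the same input as its partner at every accepted step, and that input forms an allowed pair with the output. Their scores change equally, so (I3) is preserved.

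**The injection.** After the last phase, map each active leaf mark to its partner. Then treat the active internal marks in order of decreasing depth. Map the alive messages owned by $z$ to distinct unused elements of $V(z)$.

Up to and including the turn of $z$, at most $k\,b^{J-|z|}$ elements are needed. By (3), $V(z)$ is larger than this. We obtain an injection $\phi_y$ on the alive messages with
$$a(m)\le A_f(\phi_y(m),\tilde y)+\eta\ell/2.\tag{10}$$

### B. Proof of Theorem 4: a bounded menu

Fix $U$ as in Lemma 1. At step $t$, let $\mathcal T_t$ consist of the marks and of the nodes that are heavy for an active internal owner. Label each node $u\in\mathcal T_t$ with the distribution $P(u)$ selected by its owner. After the last phase, use only the root, labeled with the point mass at $x_0$.

This labeled set depends only on $y^{t-1}$, and it has at most $k'=\lceil kJ_0/\theta\rceil$ nodes. By (4), the ideal input of any message $m$ is
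$$F\big(P(u),U_t(m|_{|u|+1})\big),$$
where $u$ is the deepest ancestor of $m$ in $\mathcal T_t$.

For every step $t$ and node $u$, draw an independent uniform hash $H_t(u)\in\{1,\dots,h\}$. A *menu item* is a list of $k'$ triples
$$(i,\sigma,P)\in\{0,\dots,J\}\times\{1,\dots,h\}\times\mathcal P.$$
There are at most $L=(J_0h|\mathcal P|)^{k'}$ items.

To compute the symbol of message $m$ for an item, consider the triples with $H_t(m|_i)=\sigma$. Take the first one of largest depth $i$, and output $F(P,U_t(m|_{i+1}))$. If no triple matches, output $x_0$. This symbol depends only on $t$, $m$, and the item.

The receiver selects the item that lists $(|u|,H_t(u),P(u))$ for $u\in\mathcal T_t$, padded by repetition. Keeping $M$ of the leaves, we obtain the $L$-menu encoder $g$.

The input of $g$ differs from the ideal input only if some $u\in\mathcal T_t$ is not an ancestor of $m$ and yet $H_t(u)=H_t(m|_{|u|})$. For fixed $(m,y)$, these events are independent over $t$, and each has probability at most $k'/h$. So the probability that some pair $(m,y)$ has more than $\gamma\ell$ differences is at most
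$$e^{r\ell}\,|\mathcal Y|^{2\ell}\,2^{2\ell}\,(k'/h)^{\gamma\ell}.$$
This is less than one for a large enough constant $h$. Fix hashes for which no such pair exists.

Suppose $A_g(m,y)>-\infty$. Every strike of $m$ then occurs at a step where the two encoders differ, so $m$ is alive. Since finite scores lie in $[-1,0]$, we also have $A_g(m,y)\le a(m)+\gamma\ell$. Together with (10), this proves Theorem 4. ∎

### C. Discussion

A mark controls only one exponential moment of its messages' scores. This is enough because the mark chooses which moment to control. The choice $s=\Lambda d/\ell$ makes the linear terms of (8) and (9) agree, which leaves a loss of order $w^2/\ell$ per phase. Over $K$ phases this loss is of order $\ell/K$.

The tree serves a different purpose. An individual message takes order $\ell$ bits to name. A node of a bounded-depth tree can be recognized, with small error, from a bounded number of bits.

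### D. Proof of Theorem 2 and Corollary 1

If $M\le e^{\eta\ell}$, a code with one message proves Theorem 2. Otherwise, let $Q_{\min}$ be the least positive transition probability, and put $\lambda=\max\{1,\ln(1/Q_{\min})\}$.

Apply Theorem 4 with the score $q=\lambda^{-1}\ln Q$, a tolerance $\eta'\le\eta/2$, and $M'=\lfloor Me^{-\eta'\ell}\rfloor$ messages. Every message $m$ of positive likelihood satisfies
$$\mathbb P_g(y|m)\le e^{\lambda\eta'\ell}\,\mathbb P_f(\tilde y\,|\,\phi_y(m)).\tag{11}$$

Let $\hat v$ be the feedback decoder. The receiver declares the message $m$ with $\phi_y(m)=\hat v(\tilde y)$ if there is one, and an arbitrary message otherwise. An error for $m$ implies $\phi_y(m)\ne\hat v(\tilde y)$.

Each $\tilde y$ is a subsequence of at most
$$\Xi=\binom{\ell'}{\ell}|\mathcal Y|^{\ell'-\ell}\le\big(2e|\mathcal Y|/\eta'\big)^{\eta'\ell}$$
sequences $y$. By (11) and injectivity, the error probability is at most
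$$\frac{e^{\lambda\eta'\ell}}{M'}\sum_y\ \sum_{v\ne\hat v(\tilde y)}\mathbb P_f(\tilde y|v)\;\le\;\frac{M}{M'}\,e^{\lambda\eta'\ell}\,\Xi\,\varepsilon .$$
For small $\eta'$ this is at most $\varepsilon e^{\eta\ell}$. The menu encoder is a sampled code with budget $\ell'\le(1+\eta)\ell$ and length linear in $\ell$. This proves Theorem 2.

For Corollary 1, the upper bounds hold because sampled codes yield feedback codes. For the lower bounds, we may assume $M\le e^{(R+1)\ell}$ by discarding the worst messages.

Given a budget $\ell$, convert the feedback code of length $\lfloor\ell/(1+\eta)\rfloor$. Let $\eta=\eta_\ell$ tend to zero so slowly that this length exceeds $\ell_0$ and $L\le1/\rho_\ell$. This proves Claim 1, and the case $\varepsilon=0$ proves Claim 2.

For Claim 3, use the score $q(x,y)=-\mathbf 1\{x\ne y\}$. An encoder corrects $e$ errors exactly when, for every output sequence, at most one message has score at least $-e$. If $f$ corrects $e$ errors, Theorem 4 shows that $g$ corrects $e-\eta\ell$ errors. Let $\eta\to0$ as before. ∎

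*Remark.* Theorem 2 also covers decoders that may declare "noise," as in slotted asynchronous communication [22]. Let the receiver declare noise whenever the feedback decoder does so on $\tilde y$. The computation above then applies separately to misses and to wrong messages. Under i.i.d. noise, the false-alarm probability grows by a factor of at most $\Xi$. So each of the three probabilities grows by a factor of at most $e^{\eta\ell}$.

### E. Proof of Theorem 3

Put $\psi=1-R/C$.

#### 1) Converse

Consider codes that achieve an exponent $E>0$. Let $W$ be the message, $\hat W$ the decision, and $\varepsilon$ the error probability. Since $M(1-\varepsilon)\le|\mathcal Y|^n$, we have $\ln M=O(\ell)$.

Here $Y_j$ denotes the $j$-th sample, and $\pi_j$ is the posterior after $j\le\tau$ samples. Let $T$ be the first $j$ with $\pi_j(W)\ge1/\ell$, and let $T=\tau$ if there is none. Given $W$, this is a stopping time.

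We use the following consequence of Ville's inequality: a nonnegative martingale $B_j$ of mean one satisfies $\mathbb E\,(\ln\sup_jB_j)^+\le1$.

*Most of the message must be learned by time $T$.* Let $P^*$ be the capacity-achieving output distribution, so that $D(Q(\cdot|x)\|P^*)\le C$ for every $x$. Then
$$\ln(M\pi_j(W))=\sum_{i\le j}\ln\frac{Q(Y_i|c_{S_i}(W))}{P^*(Y_i)}+\ln\frac{\prod_{i\le j}P^*(Y_i)}{\mathbb P(Y^j)}.$$
The last ratio is a martingale of mean one. Hence $\mathbb E\ln(M\pi_T(W))\le C\,\mathbb ET+1$.

The process $1/(M\pi_j(W))$ is also a martingale of mean one. Moreover,
$$\mathbb P(\pi_T(W)<1/\ell)\le\varepsilon+\mathbb P\big(W=\hat W,\ \pi_\tau(\hat W)<1/\ell\big)\le\varepsilon+1/\ell.$$
Therefore $\mathbb E\ln(M\pi_T(W))\ge(1-\varepsilon-1/\ell)\ln(M/\ell)-1$. Combining the two bounds,
$$\ell_2:=\mathbb E(\tau-T)\le(\psi+o(1))\ell.\tag{12}$$

*The remaining samples must supply the evidence.* Let
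$$O_j=\ln\frac{\pi_j(W)}{1-\pi_j(W)}.$$
By Fano's inequality, $\mathbb E\ln(1/\pi_\tau(W))=O(1)$. Also $\mathbb E[1-\pi_\tau(\hat W)]=\varepsilon$. So with probability $1-o(1)$ we have $W=\hat W$ and $1-\pi_\tau(W)\le\ell\varepsilon$. It follows that
$$\mathbb EO_\tau\ge(E-o(1))\ell.\tag{13}$$

One sample multiplies a posterior probability by at most $1/Q_{\min}$. Thus $\pi_T(W)\le1/(\ell Q_{\min})$, and $O_T\le0$.

For $m\ne W$, put $\bar\pi(m)=\pi_T(m)/(1-\pi_T(W))$. Bayes' rule and Jensen's inequality give
$$O_\tau-O_T\le\sum_{T<j\le\tau}\ \sum_{m\ne W}\bar\pi(m)\ln\frac{Q(Y_j|c_{S_j}(W))}{Q(Y_j|c_{S_j}(m))}.$$
Given $W$ and the past, each logarithm has mean at most $C_1$. It vanishes when the two codewords agree in the sampled slot.

For each slot $t$, define
$$Z_t=\min_{j\le\tau}\pi_j\{m:c_t(m)=c_t(W)\}.$$
The $\bar\pi$-probability of disagreement in slot $t$ is at most $(1-Z_t)/(1-\pi_T(W))$. Hence
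$$\mathbb EO_\tau\le(1+o(1))\,C_1\,\mathbb E\sum_{T<j\le\tau}(1-Z_{S_j}).\tag{14}$$

*Few slots separate the message from nearly all competitors.* Fix a slot $t$, a symbol $x$, and $z\in(0,1)$. Stop when the posterior probability of $\{c_t(W)=x\}$ first falls to $z$ or below. The probability that this happens and $c_t(W)=x$ is at most $z$. Summing over $x$ gives $\mathbb P(Z_t\le z)\le|\mathcal X|z$.

The sampled slots are distinct, and $\ell_2\le n$. Therefore
$$\mathbb E\sum_{T<j\le\tau}Z_{S_j}\ge\int_0^1\big(\ell_2-n|\mathcal X|z\big)^+dz=\frac{\ell_2^2}{2n|\mathcal X|}\ge\frac{\rho\,\ell_2^2}{2\ell|\mathcal X|}.$$
The function $x-\rho x^2/(2|\mathcal X|)$ is increasing on $[0,1]$. So (12)–(14) give
$$E\le C_1\Big(\psi-\frac{\rho\psi^2}{2|\mathcal X|}\Big),$$
which is the left inequality.

#### 2) Achievability

Let $R_0>0$ be the cutoff rate. By the random coding bound [23], there are block codes of length $n'$ with $M$ messages and error probability at most $(M-1)e^{-n'R_0}$. Put
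$$c_0=\frac{C+C_1}{R_0},\qquad\rho_0=\frac1{2(2+c_0)},\qquad h=\Big\lfloor\frac{1/\rho-1-c_0}{\psi}\Big\rfloor .$$
For $\rho\le\rho_0$ we have $h\psi\ge1/(2\rho)$.

Fix $\gamma\in(0,\psi/2)$ and $M=\lceil e^{R\ell}\rceil$. Each codeword has three parts.

1. **Data.** A block code of length $\lceil(R/C+\gamma)\ell\rceil$ with error probability $o(1)$.
2. **Confirmation.** There are $\ell_2=\lfloor(\psi-2\gamma)\ell\rfloor$ frames of $h$ slots. In frame $t$, message $m$ puts $x_+$ in slot $H_t(m)$ and $x_-$ in the other slots. The values $H_t(m)$ are independent and uniform.
3. **Backup.** A block code of length $\lceil c_0\ell\rceil$ with error probability at most $e^{-C_1\ell}$.

The total length is at most $(1+h\psi+c_0)\ell\le\ell/\rho$.

The receiver reads the data part and forms an estimate $\hat m$. It then samples slot $H_t(\hat m)$ of each frame. If the type of these samples is within $\ell_2^{-1/3}$ of $Q(\cdot|x_+)$ in $L_1$ norm, it declares $\hat m$. Otherwise it reads and decodes the backup.

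For every choice of hashes, the backup is read with probability $o(1)$. So the expected number of samples is at most $\ell$.

Suppose $\hat m$ is wrong. On average over the hashes, the confirmation samples are i.i.d. with law
$$Q_h=(1-1/h)\,Q(\cdot|x_-)+(1/h)\,Q(\cdot|x_+).$$
The inequality $\ln(1+x)\le x$ gives $D(Q(\cdot|x_+)\|Q_h)\ge C_1-\chi/h$. By the method of types, some choice of hashes therefore has total error probability at most
$$e^{-\ell_2(C_1-\chi/h-o(1))}+e^{-C_1\ell}.$$
Letting $\gamma\to0$ yields
$$\bar E(R,\rho)\ge\psi(C_1-\chi/h)\ge E_B(R)-2\chi\rho\psi^2.$$
This proves the right inequality. ∎

## V. Conclusion

When transmission starts at a known time and only the receiver's samples are counted, adaptive sampling at any vanishing rate attains the feedback limits on reliability, zero-error rate, and adversarial error correction. The transmitter only has to offer a bounded number of slots per sample to come arbitrarily close.

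The constant $L$ in Theorem 2 is very large, and the construction is not computationally efficient. Theorem 3 gives the order of the loss at a constant sampling rate for an average budget, but its two constants differ. The corresponding order for a fixed budget is not determined here.

## References

[1] V. Chandar and A. Tchamkerten, "Sampling constrained asynchronous communication: How to sleep efficiently," arXiv:1501.05930.

[2] A. Tchamkerten, V. Chandar, and G. Caire, "Energy and sampling constrained asynchronous communication," arXiv:1302.6574.

[3] L. Li and A. Tchamkerten, "Second order asymptotics for communication under strong asynchronism," arXiv:1710.07025.

[4] G. D. Forney, "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, 1968.

[5] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

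[6] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[7] K. Sh. Zigangirov, "Upper bounds for the error probability for channels with feedback," *Probl. Inf. Transm.*, 1970.

[8] K. Sh. Zigangirov, "On the number of correctable errors for transmission over a binary symmetrical channel with feedback," *Probl. Inf. Transm.*, 1976.

[9] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, 1976.

[10] B. Nakiboğlu, "The sphere packing bound for DSPCs with feedback à la Augustin," arXiv:1806.11531.

[11] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[12] S. C. Draper, K. Ramchandran, B. Rimoldi, A. Sahai, and D. Tse, "Attaining maximal reliability with minimal feedback via joint channel-code and hash-function design," *Allerton Conference*, 2005.

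[13] M. Gupta, V. Guruswami, and R. Y. Zhang, "Binary error-correcting codes with minimal noiseless feedback," arXiv:2212.05673.

[14] Y. Dagan, Y. Filmus, A. Gabizon, and S. Moran, "Twenty (simple) questions," *STOC*, 2017.

[15] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[16] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[17] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[18] Z. Brakerski and Y. T. Kalai, "Efficient interactive coding against adversarial noise," *FOCS*, 2012.

[19] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, 1979.

[20] P. Berlin, B. Nakiboğlu, B. Rimoldi, and E. Telatar, "A simple converse of Burnashev's reliability," arXiv:cs/0610145.

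[21] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, 1979.

[22] D. Wang, V. Chandar, S.-Y. Chung, and G. Wornell, "Error exponents in asynchronous communication," *ISIT*, 2011.

[23] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.
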